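# A Short Convergence Proof for Simultaneous Gate and Wire Sizing by Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof that the Lagrangian relaxation algorithm of Chen, Chu, and Wong minimizes total area subject to a maximum delay bound under the Elmore delay model. The area coefficients and size bounds are positive, and the delay bound is assumed attainable. As in the original analysis, each subproblem is solved exactly, and the step sizes tend to zero with divergent sum. We show that the sizes converge to the unique optimum, and that the multipliers converge to a dual optimum whenever one exists. The proof uses no Kuhn–Tucker conditions, no duality theorem, and no convergence theorem for subgradient methods. One quadratic growth inequality shows that the greedy subproblem solver is exact, that the dual values eventually stop decreasing, and that the sizes form a Cauchy sequence.**

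***Index Terms*—Convergence, gate sizing, Lagrangian relaxation, wire sizing.**

## I. Introduction

Sizing gates and wires is a basic way to trade area for speed in a very large scale integrated (VLSI) circuit. Under the Elmore delay model the problem is a geometric program, as Fishburn and Dunlop [7] observed for transistors. Chen, Chu, and Wong [3] gave an algorithm, SGWS-LR, that exploits its structure. An inner loop resizes one component at a time, and an outer loop adjusts the Lagrange multipliers. Their main result [3, Theorem 3] is that this algorithm solves the area minimization problem optimally.

Their proof simplifies the subproblem by the Kuhn–Tucker conditions, and analyzes the inner loop by convexity and a dominance property. It then cites the strong duality theorem and the convergence theorem for subgradient optimization. The duality theorem needs a constraint qualification, and an attainable delay bound need not admit an optimal multiplier.

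Wang, Das, and Zhou [11] revisited these duality questions and showed that the simplified dual function is differentiable. Schorr [10] gave a detailed account of the resulting projected gradient method. Chu and Wong [4] studied the speed of the inner loop. Daboul *et al.* [6] obtained running time guarantees for a different, multiplicative update.

The outer loop is an instance of Uzawa's method [1], and the closest arguments come from that literature. Lu and Johansson [8] and Yu and Neely [12] analyze it for strongly convex programs, assuming strict feasibility or the existence of a multiplier. Lu, Su, and Tan [9, Theorem 3.5] prove primal convergence without a multiplier, for constraints of the form $Ax\in K$ with $A$ linear and $K$ closed and convex. They first establish that there is no duality gap, by biconjugating a perturbation function [9, Proposition 2.2]. Thus all three analyses have strong duality in hand before they identify the limit of the iterates.

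In this paper, we remove that stage. A comparison at the midpoint of two multiplier vectors shows directly that the sizes form a Cauchy sequence. The limit is feasible and its area equals a lower bound, so it is optimal. Strong duality comes out as a by-product. The whole proof consists of three short lemmas and this comparison. It requires only an attainable delay bound, in the setting of [3]: positive area coefficients and size bounds, exact subproblem solutions, and vanishing steps with divergent sum.

Several ingredients are borrowed:

- The flow conditions on the multipliers and the resizing formula are from [3].
- Monotone iteration from the minimum sizes is from [3] and [5].
- Lemma 3 is the standard one-step estimate for gradient projection [2], [9, Lemma 3.2], in a Lagrangian form close to [12, Lemma 4].
- Bounds like (9) appear in [8] and [9].
- The midpoint comparison is modeled on the classical proof of the projection theorem in Hilbert space.

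Our contribution is the way these are combined, which makes a separate duality argument unnecessary. We have not compared the argument line by line with those of [10] and [11].

Section II fixes the notation. Section III states the algorithm and proves the theorem. Section IV discusses extensions and limits of the result.

## II. Preliminaries

A combinational circuit has $n$ sizable components (gates and wire segments), numbered $1,\dots,n$, and $s$ input drivers, numbered $n+1,\dots,n+s$. Add a sink $0$ and a source $m=n+s+1$. There is an arc $(j,i)$ whenever $j$ drives $i$. There are also arcs from $m$ to each input driver, and to $0$ from each component that drives an output load. The numbering is such that $j>i$ for every arc $(j,i)$. Every vertex lies on a path from $m$ to $0$.

A *sizing* is a point $x$ of the box $X=\prod_{i=1}^n[L_i,U_i]$, where $0<L_i\le U_i<\infty$. Its area is
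$$F(x)=\sum_{i=1}^n\alpha_ix_i,\qquad \alpha_i>0.$$

Component $i\le n$ has resistance $r_i=\hat r_i/x_i$ and capacitance $\hat c_ix_i+f_i$. An input driver has a constant resistance $r_i$. The Elmore delay $D_i$ is $r_i$ times the capacitance that $i$ charges. This consists of the wire segments, gate pins, and loads reached from $i$ without crossing a gate, together with half of the capacitance of $i$ if $i$ is a wire. Hence, for $1\le i\le n+s$,
$$D_i(x)=d_i+r_i\Big(b_i+\sum_{l<i,\ l\le n}b_{il}\,x_l\Big)\tag{1}$$
with nonnegative constants $d_i,b_i,b_{il}$. Here $d_i=\hat r_i\hat c_i/2$ for a wire, and $d_i=0$ otherwise. We use nothing about the delay model beyond (1).

Norms are Euclidean. We use the elementary fact that the nearest point $\Pi w$ to $w$ in a nonempty closed convex set $\Omega$ satisfies
$$\langle w-\Pi w,\ \nu-\Pi w\rangle\le0\qquad\text{for all }\nu\in\Omega.\tag{2}$$

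## III. Minimizing Total Area Subject to Maximum Delay Bound

Sections III-A and III-B set up the problem and its relaxation. Section III-C treats the inner loop. Section III-D treats the outer loop and ends with the main theorem.

### A. Problem Formulation

Let $T$ be the delay bound. A sizing is *feasible* if the delays along every path from $m$ to $0$ add up to at most $T$. The primal problem $\mathcal{PP}$ is to minimize $F$ over the feasible sizings.

Put $D_0=-T$ and $a_0=a_m=0$. A sizing $x$ is feasible exactly when there are arrival times $a_1,\dots,a_{n+s}$ with
$$a_j+D_i(x)-a_i\le0\qquad\text{for every arc }(j,i).$$
For one direction, add these inequalities along a path. For the other, let $a_i$ be the largest delay of a path from $m$ to $i$.

Define vectors indexed by the arcs by $g(x)_{ji}=D_i(x)$ and $h(a)_{ji}=a_j-a_i$. The constraints then read $g(x)+h(a)\le0$. Since $g$ is smooth on the box $X$, it has a Lipschitz constant $K>0$ there.

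### B. Lagrangian Relaxation

Relaxing the constraints with multipliers $\lambda\ge0$ gives the objective $F(x)+\langle\lambda,g(x)+h(a)\rangle$. Regard $\lambda$ as a flow on the arcs. The coefficient of $a_i$ is the flow out of $i$ minus the flow into $i$.

Let $\Omega$ be the closed convex cone of those $\lambda\ge0$ that conserve flow at $1,\dots,n+s$. For other $\lambda\ge0$, the relaxed objective is unbounded below in $a$, so such multipliers can be ignored. For $\lambda\in\Omega$, we have $\langle\lambda,h(a)\rangle=0$, and the objective becomes
$$\mathcal L(x,\lambda)=F(x)+\langle\lambda,g(x)\rangle=F(x)+\sum_{i=0}^{n+s}\mu_iD_i(x),$$
where $\mu_i=\sum_j\lambda_{ji}$ is the flow into $i$.

The subproblem $\mathcal{LRS}/\lambda$ is to find $Q(\lambda)=\min_{x\in X}\mathcal L(x,\lambda)$. The dual problem $\mathcal{LDP}$ is to maximize $Q$ over $\Omega$.

*Lemma 1:* Let $y\in X$ and $q\in\mathbb R$. Then $\mathcal L(y,\nu)\le q$ for all $\nu\in\Omega$ if and only if $y$ is feasible and $F(y)\le q$.

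*Proof:* If $y$ is feasible with arrival times $a$, then
$$\mathcal L(y,\nu)=F(y)+\langle\nu,g(y)+h(a)\rangle\le F(y).$$
Conversely, $\nu=0$ gives $F(y)\le q$. Sending $t$ units of flow along one path from $m$ to $0$ gives $F(y)+t\,(\text{path delay}-T)\le q$. As $t$ is arbitrarily large, the path delay is at most $T$. □

### C. Solving $\mathcal{LRS}/\lambda$

Fix $\lambda\in\Omega$. By (1), $\mathcal L(x,\lambda)$ is a constant plus $F(x)$ plus positive multiples of terms $x_l$, $1/x_i$, and $x_l/x_i$ with $l<i$. The terms with $x_i$ in the numerator add up to $A_ix_i$, and those with $x_i$ in the denominator add up to $B_i/x_i$, where
$$A_i=\alpha_i+\sum_{j=i+1}^{n+s}\mu_jr_jb_{ji},\qquad B_i=\mu_i\hat r_i\Big(b_i+\sum_{l<i}b_{il}x_l\Big).$$
The greedy algorithm of [3] resizes component $i$ to
$$\phi_i(x)=\min\Big(U_i,\ \max\big(L_i,\sqrt{B_i/A_i}\,\big)\Big).$$

**ALGORITHM SOLVE_LRS:**

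1. Set $x:=(L_1,\dots,L_n)$.
2. Sweep: for $i:=n$ down to $1$, set $x_i:=\phi_i(x)$.
3. Repeat Step 2. The output $x(\lambda)$ is the limit.

In [3], the capacitances in $B_i$ are tabulated before each sweep. This gives the same iterates, because $B_i$ involves only sizes that the sweep has not yet reached.

*Lemma 2:* Let $\sigma=\min_i\alpha_i/(4U_i)$. For every $\lambda\in\Omega$, SOLVE_LRS converges, its limit $x(\lambda)$ solves $\mathcal{LRS}/\lambda$, and
$$\mathcal L(y,\lambda)\ge Q(\lambda)+\sigma\|y-x(\lambda)\|^2\qquad\text{for all }y\in X.\tag{3}$$

*Proof:* In each size, $B_i$ is nondecreasing and $A_i>0$ is nonincreasing. So a sweep is a continuous, order-preserving map of $X$ into itself. We start at the least point of $X$, so the first sweep decreases no size, and by induction no sweep does. The sizes therefore converge to a point $x$ fixed by the sweep. A sweep writes each coordinate once, so $x_i=\phi_i(x)$ for all $i$.

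For $u,v>0$, the inequality $\ln t\le t-1$ at $t=\sqrt{v/u}$ rearranges to
$$v-u\ge u\ln(v/u)+(\sqrt v-\sqrt u)^2.$$
Apply this to each nonconstant term of $\mathcal L(\cdot,\lambda)$, with $u$ its value at $x$ and $v$ its value at $y$. Add the results, keeping the squares only for the terms of $F$. With $A_i$ and $B_i$ evaluated at $x$, we get
$$\mathcal L(y,\lambda)-\mathcal L(x,\lambda)\ge\sum_{i=1}^n\Big(A_ix_i-\frac{B_i}{x_i}\Big)\ln\frac{y_i}{x_i}+\sum_{i=1}^n\alpha_i(\sqrt{y_i}-\sqrt{x_i})^2.$$
Since $x_i=\phi_i(x)$, the factor $A_ix_i-B_i/x_i$ can be positive only if $x_i=L_i$, and negative only if $x_i=U_i$. So every term of the first sum is nonnegative. The second sum is at least $\sigma\|y-x\|^2$, because $(\sqrt{y_i}+\sqrt{x_i})^2\le4U_i$. Thus $\mathcal L(x,\lambda)=Q(\lambda)$, and (3) holds. □

### D. Solving $\mathcal{LDP}$

Let $\Pi$ be the projection onto $\Omega$. The outer loop of [3] is the following.

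**ALGORITHM SOLVE_LDP:** Choose any $\lambda^1\in\Omega$. For $k=1,2,\dots$:

1. Compute $x^k:=x(\lambda^k)$ and its arrival times $a^k$.
2. Set $\lambda^{k+1}:=\Pi\big(\lambda^k+\rho_k(g(x^k)+h(a^k))\big)$.

SGWS-LR runs SOLVE_LDP and returns $x(\lambda)$ for the resulting $\lambda$. We let the loop run indefinitely here, and discuss stopping in Section IV-B.

The vector $h(a^k)$ is orthogonal to $\Omega$, so it changes the squared distances to all points of $\Omega$ by the same amount. Step 2 is therefore
$$\lambda^{k+1}=\Pi\big(\lambda^k+\rho_kg(x^k)\big).$$

*Lemma 3:* Let $\lambda\in\Omega$, $x=x(\lambda)$, and $\lambda'=\Pi(\lambda+\rho g(x))$, where $0<\rho\le2\sigma/K^2$. Then for all $\nu\in\Omega$,
$$2\rho\,\big(\mathcal L(x,\nu)-Q(\lambda')\big)\le\|\nu-\lambda\|^2-\|\nu-\lambda'\|^2.\tag{4}$$

*Proof:* Put $x'=x(\lambda')$ and $\Delta=\lambda'-\lambda$. By (3),
$$\begin{aligned}\mathcal L(x,\lambda')-Q(\lambda')&=\mathcal L(x,\lambda)-\mathcal L(x',\lambda)+\langle\Delta,g(x)-g(x')\rangle\\&\le-\sigma\|x-x'\|^2+K\|\Delta\|\,\|x-x'\|\\&\le\frac{K^2\|\Delta\|^2}{4\sigma}\le\frac{\|\Delta\|^2}{2\rho}.\end{aligned}$$
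By (2),
$$\begin{aligned}2\rho\big(\mathcal L(x,\nu)-\mathcal L(x,\lambda')\big)&=2\langle\rho g(x),\nu-\lambda'\rangle\le2\langle\Delta,\nu-\lambda'\rangle\\&=\|\nu-\lambda\|^2-\|\nu-\lambda'\|^2-\|\Delta\|^2.\end{aligned}$$
Multiply the first inequality by $2\rho$ and add it to the second. □

We can now prove the main result. Together with Lemma 2, it covers Theorems 1–3 of [3].

*Theorem 1:* Suppose that a feasible sizing exists, and that $\rho_k>0$, $\rho_k\to0$, and $\sum_k\rho_k=\infty$. Then the following hold for every $\lambda^1\in\Omega$.

(a) $\mathcal{PP}$ has a unique optimal sizing $x^*$. Moreover, $x^k\to x^*$ and $Q(\lambda^k)\to F(x^*)=\sup_\Omega Q$.

(b) If $\mathcal{LDP}$ has an optimal solution, then $\lambda^k$ converges to an optimal solution $\lambda^*$, and $x(\lambda^*)=x^*$. This is the case whenever some sizing has maximum delay strictly below $T$.

*Proof:* (a) After discarding finitely many steps, we may assume that $\rho_k\le2\sigma/K^2$ for all $k$. Write $q_k=Q(\lambda^k)$. Taking $\nu=\lambda^k$ in (4) gives $q_{k+1}\ge q_k$. By Lemma 1, $q_k\le\mathcal L(y,\lambda^k)\le F(y)$ for every feasible $y$. So $q_k$ increases to a finite limit $q$, and
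$$q\le F(y)\qquad\text{for every feasible }y.\tag{5}$$

Since $q_{k+1}\le q$, inequality (4) gives, for every $\nu\in\Omega$,
$$\|\nu-\lambda^{k+1}\|^2\le\|\nu-\lambda^k\|^2-2\rho_k\big(\mathcal L(x^k,\nu)-q\big).\tag{6}$$
A squared distance cannot become negative, and $\sum_k\rho_k=\infty$. Therefore
$$\liminf_{k\to\infty}\mathcal L(x^k,\nu)\le q\qquad\text{for every }\nu\in\Omega.\tag{7}$$

Now fix two iterations $j$ and $l$, and let $\nu=(\lambda^j+\lambda^l)/2$. Adding (3) for $\lambda^j$ and for $\lambda^l$, we obtain for every $y\in X$
$$\begin{aligned}2\mathcal L(y,\nu)&\ge q_j+q_l+\sigma\big(\|y-x^j\|^2+\|y-x^l\|^2\big)\\&\ge q_j+q_l+\frac\sigma2\|x^j-x^l\|^2.\end{aligned}$$
Put $y=x^k$ and apply (7). The result is
$$\frac\sigma2\|x^j-x^l\|^2\le(q-q_j)+(q-q_l).\tag{8}$$
So $(x^k)$ is a Cauchy sequence. Let $x^*\in X$ be its limit.

By (7) and continuity, $\mathcal L(x^*,\nu)\le q$ for every $\nu\in\Omega$. By Lemma 1, $x^*$ is feasible and $F(x^*)\le q$. By (5), $x^*$ is optimal and $F(x^*)=q$.

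Finally, for any optimal sizing $y$ and any $\lambda\in\Omega$, (3) and Lemma 1 give
$$\sigma\|y-x(\lambda)\|^2\le\mathcal L(y,\lambda)-Q(\lambda)\le q-Q(\lambda).\tag{9}$$
This shows that $q=\sup_\Omega Q$. Taking $\lambda=\lambda^k$ and letting $k\to\infty$ shows that $y=x^*$.

(b) If $\nu$ is optimal for $\mathcal{LDP}$, then $\mathcal L(x^k,\nu)\ge Q(\nu)=q$. By (6), $\|\nu-\lambda^k\|$ is nonincreasing, so $(\lambda^k)$ is bounded.

Suppose instead that some sizing $y$ has maximum delay at most $T-\varepsilon$, with $\varepsilon>0$. Lemma 1 for the bound $T-\varepsilon$ gives $q_1\le q_k\le F(y)-\varepsilon\mu_0^k$, where $\mu_0^k$ is the flow of $\lambda^k$ into the sink. In an acyclic graph, no arc carries more than this total flow. So $(\lambda^k)$ is again bounded.

In either case, some subsequence converges to a point $\lambda^*\in\Omega$. Along it,
$$Q(\lambda^*)=\lim\mathcal L(x(\lambda^*),\lambda^k)\ge\lim q_k=q,$$
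so $\lambda^*$ is optimal. Then $\|\lambda^*-\lambda^k\|$ is nonincreasing, and the whole sequence converges to $\lambda^*$. By (9), $x(\lambda^*)=x^*$. □

## IV. Extensions and Limits

### A. Existence of Optimal Multipliers

Theorem 2 of [3] asserts that the multipliers always converge to a dual optimum. The existence hypothesis in Theorem 1(b) is unavoidable, as a one-gate circuit shows.

Take $\hat r_1=\hat c_1=\alpha_1=1$, $f_1=0$, a unit driver resistance, a unit load, $X=[1/2,2]$, and $T=2$. The delay is $x+1/x$, so only $x^*=1$ is feasible. For a flow of value $t$, the Lagrangian is $x+t(x+1/x-2)$. At $x=1$ it has value $1$ and derivative $1$. Hence $Q<1$ everywhere, although $\sup Q=1$.

No optimal multiplier exists here, and no multiplier returns $x^*$. Theorem 1(a) still applies, and the sizes converge to $x^*$.

### B. Stopping Criterion

The algorithm in [3] stops when $F(x)-Q(\lambda)\le\varepsilon$. By Theorem 1(a), this eventually happens for every $\varepsilon>0$. The test alone does not certify the timing: at $\lambda=0$ the minimum sizes pass it, whatever their delay.

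One should also require the maximum delay to be at most $T+\varepsilon$. Under the hypotheses of Theorem 1, both tests are passed after finitely many outer steps. The sizing then has area at most $F(x^*)+\varepsilon$ and delay at most $T+\varepsilon$.

### C. Other Step Sizes, Constraints, and Objectives

The condition $\rho_k\to0$ served only to ensure that $\rho_k\le2\sigma/K^2$ eventually. So a constant step in $(0,2\sigma/K^2]$ works too.

Separate arrival time specifications at the inputs and outputs only add constants to the entries of $g$. Area may be replaced by any linear cost with positive coefficients, such as dynamic power. The proof carries over in both cases.

Pure delay minimization, which is an extension in [3] and not part of its main theorem, has no area term to supply $\sigma>0$. We make no claim about it.

## V. Conclusion

We have given an elementary proof that SGWS-LR, with exact subproblem solutions and the step sizes of [3], converges to the minimum-area sizing whenever the delay bound is attainable. The area term supplies the growth inequality (3). That inequality proves the inner loop exact, controls each multiplier step, and yields the Cauchy estimate (8). The absence of a duality gap follows from the convergence of the algorithm.
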